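# Data Sharpening Attains the Pinsker Bound on an Unknown Closed Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression with a predictor lying on an unknown compact manifold without boundary. The responses are sharpened with a narrow Gaussian kernel and smoothed with wider ones, and the resulting fits are combined by least squares. The estimator uses only the responses and Euclidean distances, and it has no parameter left to choose. Suppose that the manifold is $C^{k+1}$ and that the design density and the variance function are continuous and positive. We prove that, on every Sobolev ball of order $0<\beta<k$, the maximal mean integrated squared error is asymptotically at most an explicit Pinsker bound. For Gaussian errors no estimator does better, even if it is given the manifold, the density, the variance function and the ball.

**Keywords** Data Sharpening, Exact Minimax Risk, Adaptive Estimation, Nonparametric Regression, Manifold

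## 1 Introduction

Data sharpening reduces the bias of a kernel estimator by modifying the responses before they are smoothed. It was introduced for regression in [6], and it is related to twicing [23] and $L_2$-boosting [3].

A separate line of work treats predictors lying on an unknown $d$-dimensional manifold in $\mathbb R^p$. Local linear regression in this setting was studied in [2] and [5]. The two lines meet in [16], which proposed one sharpening step on an unknown manifold in order to obtain fourth-order bias. Data-based bandwidth selection was left open there, because it appeared to require a fine estimate of the chart and its derivatives.

Orders of convergence are now known for much more general smoothness. Laplacian eigenmaps attain the order $n^{-2\beta/(2\beta+d)}$ for Sobolev smoothness $\beta\in\{1,2,3\}$ [11]. Adaptive rates up to logarithmic factors were obtained in [17], [20] and [21]. For example, [20] covers every $\beta>0$ for a manifold of regularity $\max(\beta+3,6)$ and a Hölder design density. None of these results identifies the limit of the normalized risk. They therefore do not say how many additional observations it costs not to know the manifold. Exact limits go back to [18]. They are known for regression on an interval ([10], [7]) and for estimation on a given manifold [15]. To our knowledge, none has been obtained on an unknown manifold.

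We show that asymptotically the cost is zero. We construct one estimator such that, on a closed $C^{k+1}$ manifold $\mathcal X$ with continuous positive design density $f$ and variance function $v$, and with Gaussian errors, its maximal risk over a Sobolev ball of order $\beta<k$ and squared radius $Q$ is asymptotic to

$$
\mathcal R_n=\left\{\frac{(2\beta+d)Q}{d}\right\}^{\frac d{2\beta+d}}\left\{\frac{\gamma_d\,\beta}{(\beta+d)\,n}\int_{\mathcal X}\frac vf\right\}^{\frac{2\beta}{2\beta+d}},\qquad \gamma_d=\frac{(4\pi)^{-d/2}}{\Gamma(1+d/2)}. \tag{1}
$$

This is also the minimax risk when everything except the regression function is known. No chart, tangent space, eigenfunction or dimension is estimated. The result follows from an oracle inequality with leading constant one, which settles the tuning problem raised in [16] for our version of the estimator.

Several ingredients are borrowed. Polynomials of one filter were used for sharpening in [14]. Changing the kernel of a fitted expansion is called implicit smoothing in [1]. We use the operator calculus for kernel ridge regression from [4], and the tendency of ridge weights to imitate inverse densities appears in [12]. Sharp adaptation through aggregation appears in [19], and our aggregation rule is that of [8]. What is new is the proof that sharpening removes the effect of a merely continuous design density, and that combining bandwidths then removes the curvature terms, with no first-order increase in variance.

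Section 2 defines the estimator. Section 3 states the assumptions and three theorems. Section 4 compares (1) with the risks of twicing and spectral cut-off, and Section 5 concludes. The theorems are proved in Section 6, using lemmas from the supplementary material.

## 2 Model and Data Sharpening

### 2.1 Model

We observe independent and identically distributed pairs satisfying

$$
Y_i=m(X_i)+v(X_i)^{1/2}\varepsilon_i,\qquad i=1,\dots,n.
$$

The error $\varepsilon_i$ is independent of $X_i$ and has mean 0 and variance 1. The predictor $X_i$ has density $f$ with respect to the volume measure of a $d$-dimensional manifold $\mathcal X\subset\mathbb R^p$, where $1\le d<p$. Integrals over $\mathcal X$ refer to this measure. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the norm of $L^2=L^2(\mathcal X)$ and for operator norms. The risk of an estimator $\tilde m$ is $E\|\tilde m-m\|^2$.

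### 2.2 Data Sharpening

For $\tau,\rho>0$, let $G_\tau$ be the matrix with entries $\exp\{-|X_i-X_j|^2/(4\tau^2)\}$. The smoother matrix $M=(G_\tau+\rho I)/(n+\rho)$ has its eigenvalues in $(0,1]$. Starting from $\mathbf Y^{(0)}=\mathbf Y=[Y_1\cdots Y_n]^T$, add the residuals repeatedly:

$$
\mathbf Y^{(t+1)}=\mathbf Y^{(t)}+(\mathbf Y-M\mathbf Y^{(t)}).
$$

The first step gives $2\mathbf Y-M\mathbf Y$, which is the usual form of data sharpening (DS). Up to the factor $n+\rho$, the iterates converge to

$$
\mathbf Y^*=(G_\tau+\rho I)^{-1}\mathbf Y .
$$

We smooth these sharpened responses with a larger bandwidth $H$:

$$
\widehat m(x\,|\,\tau,\rho,H)=\sum_{i=1}^nY_i^*\exp\left(-\frac{|x-X_i|^2}{4H^2}\right). \tag{2}
$$

Unlike [16], we make no local linear fit in $\mathbb R^p$, whose limiting second-moment matrix has rank $d<p$. No result of [16] is used below.

### 2.3 Data-based Combination

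Put $L=\lceil\log_2n\rceil$, $n_2=\lfloor n/L\rfloor$ and $n_1=n-n_2$. From the first $n_1$ observations, compute (2) with $H=(\tau^2+lh^2)^{1/2}$ for all

$$
\tau,\rho^{-1}\in\{2^{-j}:0\le j\le L\},\qquad h\in\{2^{-j/L}:0\le j\le L^2\},\qquad l\in\{1,\dots,L\}.
$$

Collect these $O(L^5)$ fits in a vector $\mathbf z(x)$. Let $\hat\delta$ be the distance from $X_1$ to its $\lceil n^{3/4}\rceil$-th nearest neighbor among $X_1,\dots,X_{n_1}$, and put

$$
\hat w(x)=\bigl(1+\#\{i\le n_1:|X_i-x|\le\hat\delta\}\bigr)^{-1}.
$$

The remaining observations determine the combination. With $^+$ denoting the Moore–Penrose inverse, let

$$
\Gamma_x=\hat w(x)\mathbf z(x)\mathbf z(x)^T+\sum_{i>n_1}\hat w(X_i)\mathbf z(X_i)\mathbf z(X_i)^T,\qquad \ell(x)=\hat w(x)\mathbf z(x)^T\Gamma_x^+\mathbf z(x).
$$

Our estimator is

$$
\widehat m_{DS}(x)=\{1-\ell(x)\}\,\mathbf z(x)^T\Gamma_x^+\sum_{i>n_1}\hat w(X_i)\mathbf z(X_i)Y_i . \tag{3}
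$$

This is weighted least squares with the leverage correction of [8].

## 3 Theory

### 3.1 Assumptions

Fix an integer $k\ge1$, a constant $A\ge1$ and a modulus of continuity $\varpi$.

1. The set $\mathcal X$ is a compact $d$-dimensional manifold without boundary, of diameter at most $A$. Within distance $1/A$ of each of its points it coincides, after a rigid motion, with the image of a chart $\varphi(z)=(z,\vartheta(z))$, $z\in\mathbb R^d$. The derivatives of $\vartheta$ of orders $1,\dots,k+1$ are continuous and bounded by $A$.
2. The density satisfies $1/A\le f\le A$ and $|f(x)-f(y)|\le\varpi(|x-y|)$.
3. The variance function is continuous, with $1/A\le v\le A$.

Every closed $C^{k+1}$ submanifold with continuous positive $f$ and $v$ satisfies these assumptions for some $A$ and $\varpi$. The modulus may tend to zero arbitrarily slowly. Except in Theorem 3(ii), the constants $c,C$ and the terms $o(1)$ in the theorems are uniform over all $(\mathcal X,f,v)$ with the same $p,k,A,\varpi$.

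### 3.2 Notation

Let $\Delta\ge0$ be the Laplace–Beltrami operator of $\mathcal X$, with eigenvalues $\mu_j$ and orthonormal eigenfunctions $\psi_j$. Put

$$
\|u\|_{H^\beta}=\|(I+\Delta)^{\beta/2}u\|,\qquad \mathcal W(\beta,Q)=\{m:\|m\|_{H^\beta}^2\le Q\},\qquad \mathcal I=\int_{\mathcal X}\frac vf .
$$

For integers $\beta\le k$, this norm is equivalent to the usual Sobolev norm in charts, by elliptic regularity [9, Theorems 8.8 and 8.10].

For $F:[0,\infty)\to\mathbb R$, define

$$
V(F)=\frac1{(2\pi)^d}\int_{\mathbb R^d}F(|w|^2)^2dw,\qquad
\mathrm{AMISE}(F,h,m)=\|F(h^2\Delta)m-m\|^2+\frac{\mathcal I\,V(F)}{nh^d}.
$$

This is the asymptotic risk of the smoother $F(h^2\Delta)$ when the manifold is known and $m$ is observed in white noise of intensity $v/(nf)$.

We call $F$ a *filter of order $2b$* if it is continuous, nonnegative and nonincreasing, $F(0)=1$, $V(F)<\infty$, and $1-F(t)\ge c\min(1,t)^b$ for some $c>0$. We also put

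$$
\omega_b(m,h)=\|\min(1,h^2\Delta)^b\,m\|.
$$

Bandwidths range over $\mathcal H_n=[n^{-a_1},n^{-a_2}]$, where $1/(2k+d)<a_2<a_1<1/d$ are arbitrary fixed numbers. Fix $\zeta>0$ with $2(d+2)\zeta\le1-a_1d$ and $4\zeta\le a_2(2k+d)-1$.

### 3.3 Asymptotic Conditional Bias and Variance

Let $P(x)=\sum_{l=1}^Dc_lx^l$ be a fixed polynomial such that $(1-x)^{\lceil k/2\rceil}$ divides $1-P(x)$. Put $F_P(t)=P(e^{-t})$ and

$$
\widehat m_P=\sum_{l=1}^Dc_l\,(\tau/h_l)^d\,\widehat m(\,\cdot\,|\,\tau,\rho,h_l),\qquad h_l=(\tau^2+lh^2)^{1/2}.
$$

**Theorem 1.** Let Assumptions 1–3 hold, and let $0<b<k/2$ and $h\in\mathcal H_n$. Let $\tau$ and $\rho$ be within a factor of two of $n^{-\zeta}h$ and $n^{-(d+1)\zeta}(nh^d)^{1/2}$, respectively. For large $n$ there is an event $\Omega_n$, determined by $X_1,\dots,X_n$ and of probability at least $1-n^{-3}$, such that

$$
E\Bigl[1_{\Omega_n}\bigl\|E[\widehat m_P|X_1,\dots,X_n]-F_P(h^2\Delta)m\bigr\|^2\Bigr]\le o(1)\left\{\omega_b(m,h)^2+\frac{\|m\|^2}{nh^d}\right\} \tag{4}
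$$

and, on $\Omega_n$,

$$
\int_{\mathcal X}Var[\widehat m_P(x)|X_1,\dots,X_n]\,dx=\frac{\mathcal I\,V(F_P)}{nh^d}\,(1+o(1)). \tag{5}
$$

Both statements are uniform in $h\in\mathcal H_n$ and $m\in L^2$.

**Remark 1.** The statistic $\widehat m_P$ is computed from ambient distances, but to first order it acts as the intrinsic operator $F_P(h^2\Delta)$. The density does not enter its leading bias.

### 3.4 Oracle Inequality

**Theorem 2.** Let Assumptions 1–3 hold. Let $F$ be a filter of order $2b$ with $0<2b<k$, and let $2<q\le\infty$ and $A_0>0$. Uniformly over $\|m\|_{L^q}\le A_0$,

$$
E\|\widehat m_{DS}-m\|^2\le(1+o(1))\min_{h\in\mathcal H_n}\mathrm{AMISE}(F,h,m)+C\left(\frac{\log^6n}{n}\right)^{1-2/q}.
$$

**Remark 2.** For $q=\infty$ the last term can be dropped, because $\mathrm{AMISE}\ge cn^{-1+a_2d}$. No smoothness of $m$ is assumed. Subject to $2b<k$, the theorem covers $b$-fold sharpening of the heat kernel, $F(t)=1-(1-e^{-t})^b$. It also covers smoothing splines, $F(t)=(1+t^b)^{-1}$ with $4b>d$. The single estimator (3) asymptotically does at least as well as each of them with its best bandwidth in $\mathcal H_n$ for the function at hand.

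### 3.5 Exact Minimax Risk

**Theorem 3.** Let Assumptions 1–3 hold, let $0<\beta<k$ and $Q>0$, and define $\mathcal R_n$ by (1).

(i) The estimator (3) satisfies

$$
\sup_{m\in\mathcal W(\beta,Q)}E\|\widehat m_{DS}-m\|^2\le(1+o(1))\,\mathcal R_n .
$$

(ii) Fix $(\mathcal X,f,v)$ and suppose that the errors are Gaussian. Then

$$
\inf_{\tilde m}\sup_{m\in\mathcal W(\beta,Q)}E\|\tilde m-m\|^2\ge(1+o(1))\,\mathcal R_n,
$$

where $\tilde m$ ranges over all estimators, including those that depend on $\mathcal X,f,v,\beta,Q$.

**Remark 3.** On a closed $C^\infty$ manifold the theorem applies to every $\beta>0$ and $Q>0$, with the same estimator. Part (i) needs only two moments of the errors.

## 4 Theoretical Comparison

Take $\beta=4$, the order considered in [16]. We compare three choices of $F$:

- Pinsker's filter $F_*(t)=(1-t^2)_+$;
- Gaussian twicing, $2e^{-t}-e^{-2t}$;
- spectral cut-off, $1(t\le1)$, which is the ideal form of Laplacian eigenmaps.

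For each of them, as $h\to0$,

$$
\sup_{m\in\mathcal W(4,Q)}\mathrm{AMISE}(F,h,m)=Qh^8(1+o(1))+\frac{\mathcal I\,V(F)}{nh^d}.
$$

For cut-off this uses the Weyl law in Lemma 2. Even with the manifold and the best bandwidth supplied, $F$ therefore needs asymptotically $V(F)/V(F_*)$ times as many observations to reach the level (1). Direct integration gives the ratio $(4+d)(8+d)/32$ for cut-off, and

$$
\frac{(4+d)(8+d)}{32}\,\Gamma(1+d/2)\left(4\cdot2^{-d/2}-4\cdot3^{-d/2}+4^{-d/2}\right)
$$

for twicing. Both ratios are unbounded in $d$, so an optimal order of convergence can conceal a large loss of efficiency.

Table 1: Relative sample size $V(F)/V(F_*)$ for $\beta=4$.

| $d$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| Twicing | 1.27 | 1.72 | 3.71 | 103.5 |
| Cut-off | 1.41 | 1.88 | 3.00 | 7.88 |

## 5 Conclusion

Under Assumptions 1–3 and Gaussian errors, the DS estimator (3) is asymptotically minimax, including the constant, on all Sobolev balls of order less than $k$. Knowledge of the manifold cannot improve the first-order minimax risk.

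The results concern integrated risk with $p$ fixed. They do not cover manifolds with boundary, densities that vanish, or confidence bands. The grid in Section 2.3 was chosen to simplify the proof and would have to be thinned for moderate $n$. We have not studied finite-sample performance.

## 6 Proof

We identify kernels with integral operators on $L^2$, and functions with multiplication operators. Put

$$
K_h(x,y)=(4\pi h^2)^{-d/2}e^{-|x-y|^2/(4h^2)},\qquad e_h(x,y)=h^{-d}e^{-|x-y|/h},
$$

and $N_h(T)=\|T\|+h^{d/2}\|T\|_{HS}$, where $HS$ denotes the Hilbert–Schmidt norm. Note that $N_h(TT')\le N_h(T)\|T'\|$.

A ball of radius $t$ meets $\mathcal X$ in volume at most $Ct^d$. Schur's test therefore gives $N_h(T)\le C$ whenever $|T(x,y)|\le e_h(x,y)$. It also gives $\|fK_h-K_hf\|\to0$ as $h\to0$, and likewise for any fixed continuous function in place of $f$.

### 6.1 Proof of Theorem 1

Write $\nu=1/(nh^d)$, $K=K_\tau$ and $\lambda=(4\pi\tau^2)^{-d/2}\rho/n$. The choice of $\zeta$ gives $\nu^{1/2}\le n^{-(d+2)\zeta}$ and $h^k\le n^{-2\zeta}\nu^{1/2}$. Since $\lambda\asymp n^{-\zeta}\nu^{1/2}$, we have

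$$
\rho\ge n^\zeta/2,\qquad \lambda=o(\nu^{1/2}),\qquad h^k=o(\lambda). \tag{6}
$$

Fix an integer $r\ge k/\zeta$, so that $(\tau/h)^r\le Ch^k$. Put

$$
\Phi=\sum_lc_lK_{h_l},\qquad \Psi=\Phi\sum_{j=0}^{r-1}(I-K)^j,\qquad R=\Phi(I-K)^r .
$$

Then $\Phi=\Psi K+R$. By Lemma 3, the kernels satisfy

$$
|\Phi|\le Ce_h,\qquad |\Phi(I-K)|\le o(1)\,e_h,\qquad |R|\le Ch^ke_h . \tag{7}
$$

*Step 1: operator form.* Mercer's theorem provides $\xi_x\in L^2$ with $\langle\xi_x,\xi_y\rangle=K(x,y)$ and $K^{1/2}\xi_x=K(\cdot,x)$. Give $\mathbb R^n$ the norm $|y|_n=(n^{-1}\sum y_i^2)^{1/2}$, and let $Su=(\langle\xi_{X_i},u\rangle)_{i\le n}$. Then $S^*y=n^{-1}\sum y_i\xi_{X_i}$. Put

$$
\widehat\Sigma=S^*S,\qquad \Sigma=E\widehat\Sigma=K^{1/2}fK^{1/2}.
$$

By (2), $\widehat m_P=\mathcal L\mathbf Y$, where

$$
\mathcal Ly=\frac1n\sum_i\bigl[(SS^*+\lambda)^{-1}y\bigr]_i\,\Phi(\cdot,X_i).
$$

For a function $u$, we write $\mathcal Lu$ for $\mathcal L$ applied to $(u(X_i))_{i\le n}$. Substituting $\Phi=\Psi K+R$ gives

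$$
\mathcal L=\Psi U+R_n(SS^*+\lambda)^{-1}, \tag{8}
$$

where $U=K^{1/2}(\widehat\Sigma+\lambda)^{-1}S^*$ and $R_ny=n^{-1}\sum y_iR(\cdot,X_i)$.

Let $\Omega_n$ be the event of Lemma 4. On it, $\widehat\Sigma+\lambda\ge(\Sigma+\lambda)/2\ge K/(2A)$. Also $\|(\widehat\Sigma+\lambda)^{-1/2}S^*\|\le1$ always. Together with (7) and Schur's test, these facts give, on $\Omega_n$,

$$
\|K^{1/2}(\widehat\Sigma+\lambda)^{-1/2}\|\le C,\qquad \|U\|\le C,\qquad N_h(R_n)\le Ch^k. \tag{9}
$$

*Step 2: functions in the range of $K$.* The values of $Kg$ at the design points form the vector $SK^{1/2}g$. We have

$$
USK^{1/2}g=Kg-\lambda K^{1/2}(\widehat\Sigma+\lambda)^{-1}K^{1/2}g,\qquad (SS^*+\lambda)^{-1}SK^{1/2}g=U^*g .
$$

Since $\Psi K=\Phi-R$, it follows from (6)–(9) that, on $\Omega_n$,

$$
\|\mathcal L(Kg)-\Phi g\|\le C\lambda\|g\|\qquad\text{for all }g\in L^2. \tag{10}
$$

*Step 3: approximation by an independent sum.* On $\Omega_n$, the operator

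$$
KfU-K^{1/2}S^*=K^{1/2}(\Sigma-\widehat\Sigma-\lambda)(\widehat\Sigma+\lambda)^{-1}S^*
$$

has norm at most $C(\rho^{-1/4}+\lambda^{1/2})$. Because $\|fK-Kf\|\to0$, we obtain $\|KU-f^{-1}K^{1/2}S^*\|\to0$.

Put $\mathcal L_0=\Phi f^{-1}K^{1/2}S^*$. By (8),

$$
\mathcal L-\mathcal L_0=(\Psi-\Phi K)U+\Phi\,(KU-f^{-1}K^{1/2}S^*)+R_n(SS^*+\lambda)^{-1}.
$$

Here $\Psi-\Phi K$ equals $\Phi(I-K)$ times a uniformly bounded operator. The last term has $N_h$-norm at most $Ch^k/\lambda$. Hence

$$
N_h(\mathcal L-\mathcal L_0)=o(1)\qquad\text{on }\Omega_n. \tag{11}
$$

Moreover, $\mathcal L_0y=n^{-1}\sum y_i\Theta(\cdot,X_i)$ with $\Theta=\Phi f^{-1}K$. Using (7), Assumption 2 and the inequality $e_h(x,y')\le e_h(x,y)e^{|y-y'|/\tau}$, we get

$$
|\Theta(x,y)-\Phi(x,y)/f(y)|\le o(1)\,e_h(x,y). \tag{12}
$$

*Step 4: variance.* By Lemma 1(iv), uniformly in $y$,

$$
h^d\|\Phi(\cdot,y)\|^2\to\sum_{l,l'}c_lc_{l'}\{4\pi(l+l')\}^{-d/2}=V(F_P).
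$$

The left side of (5) equals $n^{-1}\|\mathcal L\,\mathrm{diag}(v(X_i)^{1/2})\|_{HS}^2$. By (11) and (12), on $\Omega_n$ this is

$$
\frac1{n^2}\sum_iv(X_i)\|\Theta(\cdot,X_i)\|^2+o(\nu)=\nu V(F_P)\,\frac1n\sum_i\frac{v(X_i)}{f(X_i)^2}+o(\nu).
$$

Lemma 4(c) now gives (5).

*Step 5: bias.* Write $\mathcal F=F_P(h^2\Delta)$. Lemma 2 gives $\|\Phi-\mathcal F\|\le C(h^2+\tau^2/h^2)$, and (12) gives $\|\Theta f-\Phi\|\to0$. For a fixed $u\in L^2$, the independent sum $\mathcal L_0u$ has mean $\Theta fu$ and integrated variance at most $C\nu\|u\|^2$. Also $E|u|_n^2\le A\|u\|^2$. With (11), this proves

$$
E\bigl[1_{\Omega_n}\|\mathcal Lu-\mathcal Fu\|^2\bigr]\le o(1)\|u\|^2 . \tag{13}
$$

Fix $0<\eta<1$. Let $m_1=1(h^2\Delta\le\eta)m$ and $B=h^k\|m_1\|_{H^k}$. The spectral theorem gives

$$
\|m-m_1\|\le\eta^{-b}\omega_b(m,h),\qquad B\le C\{h^k\|m\|+\eta^{k/2-b}\omega_b(m,h)\}.
$$

Put $g=\sum_{j<k}(I-K)^jm_1$, so that $m_1-Kg=(I-K)^km_1$. By Lemma 1(i),

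$$
\|g\|\le C\|m\|,\qquad h^k\|g\|_{H^k}+h^k\|Kg\|_{H^k}+\|m_1-Kg\|\le CB .
$$

The condition on $P$ implies $\sum c_l=1$ and $\sum c_ll^j=0$ for $0<2j<k$. By the binomial theorem, $\sum c_lh_l^{2j}=\tau^{2j}$ for $0\le2j<k$. All the terms of the expansion in Lemma 1(ii) therefore cancel in $\Phi-K$, and $\|\Phi g-Kg\|\le CB$.

Since $|1-F_P(t)|\le Ct^{k/2}$, we also have $\|Kg-\mathcal FKg\|\le CB$. Thus (10) yields, on $\Omega_n$,

$$
\|\mathcal L(Kg)-\mathcal FKg\|\le C(\lambda\|m\|+B).
$$

Apply (13) to $u=m-Kg$. The square root of the left side of (4) is then at most

$$
C\lambda\|m\|+\{C\eta^{k/2-b}+o(1)\eta^{-b}\}\,\omega_b(m,h),
$$

with $C$ independent of $\eta$. Use (6), and let $n\to\infty$ and then $\eta\to0$. □

### 6.2 Proof of Theorem 2

Fix $\eta>0$. We first find a polynomial $P$ as in Section 3.3 with

$$
|1-F_P|\le(1+\eta)(1-F),\qquad V(F_P)\le(1+\eta)V(F). \tag{14}
$$

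Since $V(F)<\infty$ and $F$ is monotone, $F(t)\to0$ as $t\to\infty$. Raise $F$ to 1 on a small neighborhood of 0, and lower it to 0 far from 0. This gives a continuous, compactly supported $F_1$ with values in $[0,1]$ that satisfies (14) with $\eta/2$ in place of $\eta$. With $x=e^{-t}$, write

$$
F_1(t)=1-(1-x)^k+x(1-x)^kg_1(x).
$$

The function $g_1$ extends continuously to $[0,1]$, because $F_1$ equals 1 near $t=0$ and 0 for large $t$. Replace $g_1$ by a polynomial within uniform distance $\eta'$. The result is an admissible $P$ with $|F_P(t)-F_1(t)|\le\eta'e^{-t}\min(1,t)^k$. For small $\eta'$ it satisfies (14).

Let $h\in\mathcal H_n$, and round it down to the grid of Section 2.3. As $F$ is monotone, this increases $\mathrm{AMISE}(F,h,m)$ by at most the factor $2^{d/L}$. Apply Theorem 1 to the first $n_1\sim n$ observations, with a slightly wider range of exponents.

For large $n$, the values of $\tau$ and $\rho$ required there satisfy $1/n\le\tau\le1\le\rho\le n$, so they can be taken from the grid. Also $D\le L$. Hence $\widehat m_P$ lies in the span $\mathcal V$ of the components of $\mathbf z$. Use $\widehat m_P$ on the event of Theorem 1 and the zero function off it. From (4), (5), (14) and $\omega_b(m,h)\le C\|F(h^2\Delta)m-m\|$, we obtain

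$$
E\inf_{u\in\mathcal V}\|u-m\|^2\le\{(1+\eta)^2+o(1)\}\min_{h\in\mathcal H_n}\mathrm{AMISE}(F,h,m). \tag{15}
$$

Next put $\varkappa=\sup_{\mathcal X}(\hat wf)/\inf_{\mathcal X}(\hat wf)$. Always $\varkappa\le Cn$. By the Vapnik–Chervonenkis inequality, with probability at least $1-n^{-3}$, the number of $X_1,\dots,X_{n_1}$ in every Euclidean ball is within $C\sqrt{n\log n}$ of its mean. On this event $\hat\delta^d\asymp n^{-1/4}$.

As $t\to0$, the ball of radius $t$ around $x\in\mathcal X$ has probability $(1+o(1))(2\pi)^d\gamma_dt^df(x)$, uniformly in $x$. On the same event, therefore, $1/\hat w(x)=(1+o(1))n^{3/4}f(x)/f(X_1)$ uniformly, and $\varkappa=1+o(1)$.

Condition on the first $n_1$ observations and apply Lemma 5. Since $0\le\ell\le1$, Hölder's inequality gives

$$
E[\ell(X_0)(m^2+v)(X_0)]\le C\{E\ell(X_0)\}^{1-2/q}\le C(L^6/n)^{1-2/q}.
$$

The conditional risk of $\widehat m_{DS}$ is thus at most

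$$
\varkappa\Bigl\{\inf_{u\in\mathcal V}\|u-m\|^2+C(L^6/n)^{1-2/q}\Bigr\}.
$$

The expression in braces is bounded, so the exceptional event for $\varkappa$ contributes $O(n^{-2})$. Take expectations, use (15), and let $\eta\to0$. □

### 6.3 Proof of Theorem 3

Define $h$ by

$$
h^{2\beta+d}=\frac{\gamma_d\,d\beta\,\mathcal I}{(\beta+d)(2\beta+d)\,Qn}.
$$

Then

$$
\mathcal R_n=\frac{2\beta+d}{d}\,Qh^{2\beta}=\frac{\gamma_d\beta}{\beta+d}\,\frac{\mathcal I}{nh^d}. \tag{16}
$$

We repeatedly use $(2\pi)^{-d}\int_{|w|\le1}|w|^adw=\gamma_dd/(a+d)$.

*Part (i).* The function $F(t)=(1-t^{\beta/2})_+$ is a filter of order $\beta$, and

$$
V(F)=\frac{2\gamma_d\beta^2}{(\beta+d)(2\beta+d)}.
$$

Its squared bias on $\mathcal W(\beta,Q)$ is at most $Qh^{2\beta}$. Hence $\mathrm{AMISE}(F,h,m)\le\mathcal R_n$ on that ball. Choose $a_2<1/(2\beta+d)<a_1$, so that $h\in\mathcal H_n$ for large $n$, and choose $q$ with

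$$
\frac{2\beta}{2\beta+d}<1-\frac2q<\min\left(1,\frac{2\beta}d\right).
$$

By interpolation between $L^2$ and $H^k$, and the Sobolev embedding in charts, $\mathcal W(\beta,Q)$ is bounded in $L^q$. Theorem 2 applies, and its last term is $o(\mathcal R_n)$.

*Part (ii).* We use Pinsker's Gaussian prior [18], with an amplitude that varies in space as in [10]. Fix $0<\eta<1/2$. Choose a smooth function $s$ on $\mathbb R^p$ such that, on $\mathcal X$,

$$
(1-2\eta)\,v/f\le s^2\le(1-\eta)\,v/f .
$$

Put $t_j=h^2\mu_j$ and $J=\{j:\eta\le t_j<1\}$. Let

$$
m=su,\qquad u=\sum_{j\in J}\theta_j\psi_j,
$$

where the $\theta_j$ are independent $N(0,\sigma_j^2)$ with $\sigma_j^2=n^{-1}(t_j^{-\beta/2}-1)$.

Let $\Lambda=\mathrm{diag}(\sigma_j^2)$. The posterior covariance of $\theta$ is $(\Lambda^{-1}+\Xi)^{-1}$, where $\Xi_{jj'}=\sum_i(s^2\psi_j\psi_{j'}/v)(X_i)$. Since $s^2f/v\le1$, we have $E\Xi\le nI$. Matrix inversion is convex and decreasing on positive definite matrices, so the expected posterior covariance is at least $(\Lambda^{-1}+nI)^{-1}$.

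With $s_j=\|s\psi_j\|^2$, the Bayes risk is therefore at least

$$
\frac1n\sum_{j\in J}s_j(1-t_j^{\beta/2})\sim\frac{\|s\|^2}{nh^d}\,\frac1{(2\pi)^d}\int_{\eta\le|w|^2\le1}(1-|w|^\beta)\,dw, \tag{17}
$$

where we used Lemma 2. By (16), the ratio of the right side to $\mathcal R_n$ tends to 1 as $\eta\to0$.

It remains to show that the prior concentrates on the ball. Lemma 2 and the definition of $h$ give

$$
E\|s\Delta^{\beta/2}u\|^2=\frac1{nh^{2\beta}}\sum_{j\in J}s_j(t_j^{\beta/2}-t_j^\beta)\le(1-\eta+o(1))\,Q
$$

and $E\|u\|^2=O(h^{2\beta})$. Lemma 6 then yields $E\|m\|_{H^\beta}\le\{(1-\eta)Q\}^{1/2}+o(1)$.

By the same lemma, $\|m\|_{H^\beta}$ is a Lipschitz function of the standard Gaussian vector $(\theta_j/\sigma_j)$, with constant $O(h^{-\beta}n^{-1/2})=O(h^{d/2})$. Gaussian concentration gives

$$
\Pr\{m\notin\mathcal W(\beta,Q)\}\le\exp(-ch^{-d}).
$$

Projecting an estimator onto $\{\|\tilde m\|^2\le Q\}$ does not increase its loss on the ball. For a projected estimator, the Cauchy–Schwarz inequality shows that the event $m\notin\mathcal W(\beta,Q)$ contributes $o(\mathcal R_n)$ to its average risk under the prior. Hence the minimax risk is at least (17) minus $o(\mathcal R_n)$. Let $n\to\infty$ and then $\eta\to0$. □

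## SUPPLEMENTARY MATERIAL

Assumptions 1–3 are in force throughout. For a multi-index $\gamma\in\mathbb N_0^p$ and $x\in\mathcal X$, put

$$
\kappa_\gamma(x,h)=\int_{\mathcal X}K_h(x,y)\left(\frac{y-x}{h}\right)^\gamma dy .
$$

**Lemma 1.** The following statements hold uniformly in $0<h\le1$.

(i) For integers $0\le i\le k$, $\|K_hu\|_{H^i}\le C\|u\|_{H^i}$. For integers $0\le i<k$, $\|(I-K_h)u\|_{H^i}\le Ch\|u\|_{H^{i+1}}$.

(ii) There are linear maps $T_j:H^k\to L^2$, independent of $h$, with

$$
\Bigl\|K_hu-\sum_{0\le2j<k}h^{2j}T_ju\Bigr\|\le Ch^k\|u\|_{H^k}.
$$

(iii) Each $\kappa_\gamma(\cdot,h)$ is bounded in $C^k(\mathcal X)$, and $\{\kappa_0(\cdot,h)-1\}/h$ is bounded in $C^{k-1}(\mathcal X)$.

(iv) For $h'>0$ and $y\in\mathcal X$,

$$
\int K_h(x,y)K_{h'}(x,y)\,dx=\{4\pi(h^2+h'^2)\}^{-d/2}(1+O(h)).
$$

*Proof.* By a smooth partition of unity and density, we may assume that $u$ is $C^k$ and is supported within distance $1/(3A)$ of a point $x_0\in\mathcal X$. For $|x-x_0|\ge2/(3A)$ and $y$ in the support of $u$, the kernel extends to a smooth even function of $h\in[-1,1]$ that vanishes to infinite order at $h=0$. Its derivatives in $(x,h)$ are bounded, so this region satisfies all the required bounds.

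For $x=\varphi(z)$ within distance $1/A$ of $x_0$, substitute $y=\varphi(z+hw)$. Put $\mathcal J=\det(\varphi'^T\varphi')^{1/2}$ and

$$
\varphi^{[1]}(z,w,h)=\int_0^1\varphi'(z+thw)\,w\,dt .
$$

Then

$$
K_hu(\varphi(z))=(4\pi)^{-d/2}\int_{\mathbb R^d}e^{-|\varphi^{[1]}(z,w,h)|^2/4}\,\mathcal J(z+hw)\,(u\circ\varphi)(z+hw)\,dw .
$$

The right side is defined for $h\in[-1,1]$. It equals $u(\varphi(z))$ at $h=0$, and the substitution $w\mapsto-w$ shows that it is even in $h$.

Since $\varphi$ is a graph, $|\varphi^{[1]}|\ge|w|$. The derivatives in $(z,h)$ of order at most $k$ of the factor multiplying $u\circ\varphi$ are therefore bounded by $Ce^{-|w|^2/8}$. Differentiation under the integral and Minkowski's inequality give

$$
\|\partial_h^jK_hu\|_{H^i}\le C\|u\|_{H^{i+j}}\qquad(i+j\le k).
$$

This proves (i). Taylor's formula at $h=0$ proves (ii), because the odd terms vanish.

For (iii), apply the same representation to the members of the partition of unity, with the extra factor $(\varphi^{[1]})^\gamma$. It shows that $\kappa_\gamma$ has bounded derivatives up to order $k$ jointly in $(x,h)$, and that $\kappa_0(x,0)=1$.

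Finally, the integral in (iv) equals $\{4\pi(h^2+h'^2)\}^{-d/2}\kappa_0(y,h'')$ with $h''=hh'/(h^2+h'^2)^{1/2}\le h$. □

**Lemma 2.** For $0<h\le1$, $N_h(K_h-e^{-h^2\Delta})\le Ch^2$. For every continuous function $s$ that is not identically zero on $\mathcal X$,

$$
\sum_{\mu_j\le\mu}\|s\psi_j\|^2\sim\gamma_d\|s\|^2\mu^{d/2}\qquad(\mu\to\infty).
$$

*Proof.* For a smooth function $g$ on $\mathbb R^p$, $-\Delta g$ is the tangential trace of its Hessian plus $\mathbf H\cdot\nabla g$, where $\mathbf H$ is the mean curvature vector. As in [13], this gives

$$
E_t(x,y):=(\partial_t+\Delta_x)K_{\sqrt t}(x,y)=K_{\sqrt t}(x,y)\left\{\frac{|(x-y)^\perp|^2}{4t^2}+\frac{\mathbf H(x)\cdot(x-y)^\perp}{2t}\right\},
$$

where $\perp$ denotes the component normal to $\mathcal X$ at $x$. Since $|(x-y)^\perp|\le C|x-y|^2$, we have $|E_t|\le Ce_{\sqrt t}$. Also $K_h\to I$ strongly, by Lemma 1(i). Duhamel's formula

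$$
K_{\sqrt t}-e^{-t\Delta}=\int_0^te^{-(t-t')\Delta}E_{t'}\,dt'
$$

therefore bounds the operator norm of the left side by $Ct$.

For small $h$ it follows that $\|K_hu\|\ge\|u\|/3$ on the span of the $\psi_j$ with $\mu_j\le h^{-2}$. This span has dimension at most $9\|K_h\|_{HS}^2\le Ch^{-d}$. Hence $\|e^{-t\Delta}\|_{HS}\le Ct^{-d/4}$ for $t\le1$.

In Duhamel's formula, use this bound for $t'\le t/2$, and use $\|E_{t'}\|_{HS}\le Ct^{-d/4}$ for $t'>t/2$. This gives the Hilbert–Schmidt bound $Ct^{1-d/4}$ and proves the first assertion. With Lemma 1(iv), we obtain

$$
\sum_j\|s\psi_j\|^2e^{-2t\mu_j}=\|se^{-t\Delta}\|_{HS}^2\sim(8\pi t)^{-d/2}\|s\|^2\qquad(t\to0).
$$

Karamata's Tauberian theorem gives the second assertion. □

**Lemma 3.** Fix an integer $r\ge1$ and $D_0\ge1$. For $0<\tau\le h\le1$ and $h\le H\le D_0h$,

$$
\bigl|[K_H(I-K_\tau)^r](x,y)\bigr|\le C\{(\tau/h)^r+h^k\}\,e_h(x,y).
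$$

*Proof.* Fix $x$. By symmetry of $K_\tau$, the kernel in question is $(I-K_\tau)^r$ applied to $K_H(x,\cdot)$. Call $g\in C^\infty(\mathbb R^p)$ *regular* if

$$
|\partial^\gamma g(y)|\le C_\gamma h^{-|\gamma|}e_h(x,y)
$$

for all $\gamma$ and all $y\in\mathbb R^p$, with constants independent of $x,\tau,h$. The function $K_H(x,\cdot)$ is regular.

The inequality $e_h(x,y')\le e_h(x,y)e^{|y-y'|/\tau}$ shows that $I-K_\tau$ preserves bounds of the form $O(e_h(x,\cdot))$. Together with Taylor's formula in $\mathbb R^p$, it gives, for regular $g$ and $y\in\mathcal X$,

$$
(K_\tau-I)g(y)=\tau\,\frac{\kappa_0(y,\tau)-1}{\tau}\,g(y)+\sum_{0<|\gamma|<r}\frac{\tau^{|\gamma|}}{\gamma!}\kappa_\gamma(y,\tau)\,\partial^\gamma g(y)+O\bigl((\tau/h)^re_h(x,y)\bigr).
$$

A function bounded in $C^j(\mathcal X)$, $j\le k$, extends through the charts to a function bounded in $C^j(\mathbb R^p)$. Convolve the extension at scale $h$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,k$ vanish. The error is $O(h^j)$, and each derivative of order $i\ge0$ of the result is $O(h^{-i})$.

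By Lemma 1(iii), we may make this replacement for $(\kappa_0-1)/\tau$ with $j=k-1$, and for the other $\kappa_\gamma$ with $j=k$. On $\mathcal X$ we then have

$$
(I-K_\tau)g=(\tau/h)\,\tilde g+O\bigl(\{(\tau/h)^r+h^k\}\,e_h(x,\cdot)\bigr),
$$

where $\tilde g$ is regular by the Leibniz rule. Apply this relation $r$ times. □

**Lemma 4.** In the setting of Section 6.1, for large $n$ the following inequalities hold together with probability at least $1-n^{-3}$:

(a) $\|(\Sigma+\lambda)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}\|\le\rho^{-1/4}$;

(b) $\sup_{x\in\mathcal X}n^{-1}\sum_ie_h(x,X_i)\le C$;

(c) $|n^{-1}\sum_iv(X_i)/f(X_i)^2-\mathcal I|\le n^{-1/4}$.

*Proof.* We use the following form of [22, Theorem 7.7.1]. Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le B$ and $\sum EZ_i^2\le W$. For $t\ge\|W\|^{1/2}+B/3$,

$$
\Pr\Bigl\{\Bigl\|\sum_iZ_i\Bigr\|>t\Bigr\}\le\frac{8\,\mathrm{tr}\,W}{\|W\|}\exp\left(-\frac{t^2/2}{\|W\|+Bt/3}\right).
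$$

The bound does not involve the dimension, so it extends to Hilbert–Schmidt operators by finite-rank compression.

Put $y_i=(\Sigma+\lambda)^{-1/2}\xi_{X_i}$, $T=\Sigma(\Sigma+\lambda)^{-1}$ and $Z_i=y_i\otimes y_i-T$. Then $\|y_i\|^2\le K(X_i,X_i)/\lambda=n/\rho$. We may therefore take $B=n/\rho$ and $W=nBT$. Here $\mathrm{tr}\,T\le B\le n$. Also $1/2\le\|T\|\le1$, because $\|\Sigma\|\ge\|K\|/A\ge c$ and $\lambda\to0$. With $t=n\rho^{-1/4}$, statement (a) fails with probability at most $16n\exp(-c\rho^{1/2})$.

The summands in (b) are at most $h^{-d}$ and have bounded means. They change by at most a factor $e$ when $x$ moves a distance $h$. Bernstein's inequality on an $h$-net bounds the failure probability by $Ch^{-d}\exp(-cnh^d)$.

Hoeffding's inequality bounds the failure probability of (c) by $2\exp(-cn^{1/2})$. Since $\rho$ and $nh^d$ grow at least as positive powers of $n$, the three bounds sum to less than $n^{-3}$. □

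**Lemma 5** (after [8]). Condition on the first $n_1$ observations, and let $X_0$ be an independent copy of the predictor. Then $0\le\ell\le1$, $E\ell(X_0)\le\dim\mathcal V/(n_2+1)$, and

$$
E\int(\widehat m_{DS}-m)^2\hat wf\le\inf_{u\in\mathcal V}\int(u-m)^2\hat wf+2E\bigl[\ell(X_0)\hat w(X_0)(m^2+v)(X_0)\bigr].
$$

*Proof.* Adjoin an independent pair $(X_0,Y_0)$ to the last $n_2$ observations, and put $\tilde Y_i=\hat w(X_i)^{1/2}Y_i$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n_2+1}$ onto the vectors $(\hat w(X_i)^{1/2}u(X_i))_i$, $u\in\mathcal V$. Then $\ell:=\ell(X_0)=\Pi_{00}$. The first two claims follow from this identity and exchangeability.

By (3),

$$
\hat w(X_0)^{1/2}\widehat m_{DS}(X_0)=(1-\ell)\sum_{i\ne0}\Pi_{0i}\tilde Y_i .
$$

In terms of the residual $\hat e_0=\tilde Y_0-(\Pi\tilde Y)_0$, this means

$$
\hat w(X_0)^{1/2}\{Y_0-\widehat m_{DS}(X_0)\}=\{1-(1-\ell)^2\}\tilde Y_0+(1-\ell)\hat e_0 .
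$$

By the Cauchy–Schwarz inequality, the square of the right side is at most

$$
\{1-(1-\ell)^2\}\tilde Y_0^2+\hat e_0^2\le2\ell\tilde Y_0^2+\hat e_0^2 .
$$

Exchangeability and the least squares property give $E\hat e_0^2\le\inf_{u\in\mathcal V}E[\hat w(X_0)\{Y_0-u(X_0)\}^2]$. Take expectations and subtract $E[\hat w(X_0)v(X_0)]$ from both sides. □

**Lemma 6.** Let $s$ be a fixed smooth function on $\mathbb R^p$ and let $0<\beta<k$. As $h\to0$, uniformly over $u$ in the span of the $\psi_j$ with $h^2\mu_j\le1$,

$$
\|su\|_{H^\beta}\le\|s\Delta^{\beta/2}u\|+o(h^{-\beta})\|u\| .
$$

*Proof.* By Lemma 2 and Schur's test, the commutator of $s$ and $e^{-lh^2\Delta}$ tends to zero in norm for each integer $l\ge1$. By the Stone–Weierstrass theorem, the same holds for $g(h^2\Delta)$ whenever $g$ is continuous and compactly supported on $[0,\infty)$.

Fix $T\ge1$, and take such a $g\ge0$ with $g(t)=t^{\beta/2}$ on $[0,T]$. Uniformly in $t\ge0$,

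$$
(h^2+t)^{\beta/2}\le g(t)+o(1)+T^{(\beta-k)/2}(h^2+t)^{k/2}.
$$

Moreover, $h^k\|su\|_{H^k}\le Ch^k\|u\|_{H^k}\le C\|u\|$ and $g(h^2\Delta)u=h^\beta\Delta^{\beta/2}u$. Therefore

$$
h^\beta\|su\|_{H^\beta}\le h^\beta\|s\Delta^{\beta/2}u\|+\{o(1)+CT^{(\beta-k)/2}\}\|u\| .
$$

Let $h\to0$ and then $T\to\infty$. □
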